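\documentclass[twoside]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\OB}{\overline{B}}
\newcommand{\nm}[1]{\|#1\|}

\begin{document}

\title{Regular Limit Points of an Amended Event-Triggered Coverage Algorithm Are Centroidal: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper returns to the event-triggered broadcasting algorithm of Ajina, Tabatabai and Nowzari, and to their claim that it converges to the set of centroidal Voronoi configurations from every initial configuration. That claim cannot be proved at full strength: we give a four-agent execution, with a density supported on five discs, that halts at a non-centroidal configuration. We keep the motion law and add two communication rules. For every density and every execution of the amended algorithm defined for all time, we prove that each regular limit point is centroidal. Here regular means that the positions are distinct and the cells have positive mass. The proof is self-contained and uses no invariance principle. It rests on one observation: the error bound computed by the agents is never tight, and its slack forces them to head toward their centroids at a uniformly acute angle.
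\end{abstract}

\section{Introduction}
\IEEEPARstart{M}{obile} sensors that share a wireless channel should spread over their environment while exchanging few messages. Ajina, Tabatabai and Nowzari~\cite{ATN} proposed a deployment algorithm in which no agent can ask for information. Each agent decides when and how far to broadcast, and moves only when its outdated data certify that moving helps. Their main result~\cite[Sec.~VI]{ATN} states that the network converges to the set of centroidal Voronoi configurations from any initial configuration. This paper shows that the statement needs correcting and gives a short proof of a corrected version.

\paragraph*{Literature review}
Coverage by descent toward Voronoi centroids is due to Cort\'es, Mart\'inez, Karatas and Bullo~\cite{CMKB}. The derivative formula used below is theirs, as is the use of twice the radius of a cell as a communication range. The closest earlier analysis is that of Nowzari and Cort\'es~\cite{NC}, whose agents request information when they need it. They introduced dual-guaranteed cells, bounded the distance between centroids of nested sets, and showed that enlarging uncertainty at full speed preserves the nesting. Their convergence proof uses an invariance principle for set-valued maps. It is extended to $k$-order coverage in~\cite{TAN}. Promises between agents come from~\cite{team}.

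The analysis in~\cite{ATN} passes through five auxiliary results, which import four more from~\cite{NC}. Its last step shows that the cost does not increase and examines a network that rests forever. It gives no estimate for a network that keeps moving. We know of no other proof.

Limit points with merged agents or massless cells are a known difficulty for Lloyd's algorithm. They are excluded in~\cite{EJR} for densities that are positive almost everywhere, and in~\cite{PY} by a bound on the initial cost, which we borrow. Our centroid estimate is a quantitative form of the fact that a centroid lies in the interior of a convex set~\cite[Lemma~2.2]{PY}. Deducing stationarity from an angle condition is standard in optimization~\cite[Sec.~3.2]{NW}.

\paragraph*{Statement of contribution}
We add two communication rules to the algorithm and prove that every regular limit point of every execution is then centroidal (Theorem~\ref{th:main}). One angle inequality, applied to a present and to a past Voronoi cell, shows that near such a point a silent move of duration $\ell$ lowers the cost by at least a constant times $\ell^2$. All uncertainty therefore vanishes there, and the theorem follows. No result from~\cite{ATN} or~\cite{NC} is assumed.

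This falls short of the statement in~\cite{ATN} in three respects.
\begin{enumerate}
\item Resting agents get one more trigger. Without it the statement is false (Section~\ref{se:example}).
\item Neighbor lists are made mutual by an explicit rule. Mutuality is asserted in~\cite{ATN}, but two agents test their link on different data, and we could not derive it from the original rules.
\item We exclude irregular limit points only under a bound on the cost. Such points are not discussed in~\cite{ATN}.
\end{enumerate}
We do not claim that the second and third restrictions are necessary.

\section{Preliminaries}
Let $Q\subset\mathbb{R}^2$ be a compact convex polygon and $\phi\geq0$ a probability density on $Q$. A set $A\subset Q$ has mass $M_A=\int_A\phi$ and, if $M_A>0$, centroid $C_A=M_A^{-1}\int_A q\phi(q)\,dq$. The closed ball with center $c$ and radius $r$ is $\OB(c,r)$.

\subsection{Voronoi partition}
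For $x\in Q^N$ with $N\geq2$, let
\[
V_i(x)=\{q\in Q \mid \nm{q-x_i}\leq\nm{q-x_j}\ \text{for all } j\}.
\]
Agents $i\neq j$ are \emph{neighbors} in $x$ if their cells meet. We use two standard facts.
\begin{itemize}
\item[(V1)] If $q\in Q\setminus V_i$, then $\nm{q-x_j}<\nm{q-x_i}$ for some neighbor $j$ of $i$.
\item[(V2)] If $q\in V_i$, then $\min_{k\neq i}\nm{q-x_k}$ is attained at a neighbor of $i$.
\end{itemize}
For (V1), the segment from $x_i$ to $q$ leaves $V_i$ across the bisector of $x_i$ and some $x_j$, and this $j$ works. For (V2), the segment from $q$ to $x_k$ is connected, so it contains a point $y\in V_i\cap V_j$ for some $j\neq i$. Then $\nm{q-x_j}\leq\nm{q-y}+\nm{y-x_k}=\nm{q-x_k}$.

We call $x$ \emph{regular} if its entries are distinct and all its cells have positive mass, and \emph{centroidal} if $x_i=C_{V_i(x)}$ for all $i$. Since bisectors have no mass, dominated convergence shows that cell masses and centroids are continuous at regular configurations.

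\subsection{Space partition with uncertain information}
Given balls $X_j$ for some of the agents, the \emph{dual-guaranteed cell} of one of them, $i$, is the set of $q\in Q$ with
\[
\min_{y\in X_i}\nm{q-y}\leq\max_{y\in X_j}\nm{q-y}\quad\text{for all given } j.
\]
It contains $V_i(x)$ whenever $x_j\in X_j$ for all given $j$.

An agent that knows its own position $p_i$ and holds balls $\OB(c,r)$ for some other agents forms
\begin{align*}
L_i&=\{q\in Q\mid \nm{q-p_i}\leq\nm{q-c}-r\ \text{for each ball}\},\\
U_i&=\{q\in Q\mid \nm{q-p_i}\leq\nm{q-c}+r\ \text{for each ball}\}.
\end{align*}
Thus $U_i$ is its dual-guaranteed cell. The set $L_i$ is the guaranteed cell of~\cite{ATN,NC}, except possibly for the single point $p_i$.

\subsection{Facility location}
The cost of a configuration is the Lipschitz function
\[
\HH(x)=\int_Q\min_i\nm{q-x_i}^2\phi(q)\,dq .
\]
We write $\HH^*_{N-1}$ for the least cost achievable with $N-1$ agents.

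\section{Problem Statement}
The positions $P(t)=(p_1(t),\dots,p_N(t))\in Q^N$ obey $\dot p_i=u_i$ with $\nm{u_i}\leq s$. A broadcast is received at once by all agents within a range chosen by the sender. Initially each agent knows its neighbors and their positions, and time $0$ counts as a broadcast time of every agent. The problem is to decide whether the limit points of $P(t)$ as $t\to\infty$ are centroidal.

\section{Event-Trigger Algorithm Design}\label{se:design}
This section restates~\cite[Algorithm~3]{ATN} and gives the estimate on which our proof rests.

\subsection{Information and Memory}
An agent either \emph{rests} or \emph{moves} at speed $s$. Its messages carry its position and its mode. A \emph{leg} is a period of motion between two consecutive broadcasts of the agent. Let $t_j=t_j(t)$ be the last broadcast time of $j$ up to $t$. Its last message confines agent $j$ to the ball
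\[
X_j(t)=\OB(c_j,r_j),\qquad c_j=p_j(t_j),
\]
where $r_j=s(t-t_j)$ if $j$ moves and $r_j=0$ if it rests.

Each agent $i$ keeps a \emph{list} of potential neighbors, and computes their balls from the last messages it has received. It forms $L_i$ and $U_i$ from the following \emph{working balls}. At rest, it uses the current balls of the listed agents. On a leg, it uses the balls of the agents listed at time $t_i$, as they were then, with all radii increased by $s(t-t_i)$.

\subsection{Motion Control Law}
For $L\subset U\subset Q$ with $M_L>0$, let $\rho$ be the radius of the smallest ball containing $U$, let $\theta=1-M_L/M_U$, and set
\[
\CC(L,U)=\OB(C_L,2\rho\theta)\cap\OB(C_U,2\rho\theta).
\]
The case $M_L=0$ is left undefined in~\cite{ATN}. Nothing is certified in that case, and we set $\CC(L,U)=\mathbb{R}^2$.

Agent $i$ rests while $p_i\in\CC_i:=\CC(L_i,U_i)$. Otherwise
\begin{equation}\label{eq:motion}
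\dot p_i=s\,e_i,
\end{equation}
where $e_i$ is the unit vector from $p_i$ toward the nearest point of $\CC_i$.

The membership claim below is known from~\cite{ATN,NC}. The angle inequality is what shortens the analysis.

\begin{proposition}[Angle Inequality]\label{pr:angle}
For each $\mu>0$ there is $\kappa>0$ with the following property. If $L\subset V\subset U\subset Q$, $M_L>0$ and $M_V\geq\mu$, then $C_V\in\CC:=\CC(L,U)$. If also $p\notin\CC$ and $e$ is the unit vector from $p$ toward the nearest point of $\CC$, then
\begin{equation}\label{eq:angle}
e\cdot(C_V-p)\geq\kappa\nm{z-p}\quad\text{for all } z\in\CC .
\end{equation}
\end{proposition}
\begin{IEEEproof}
See Appendix~\ref{app:angle}.
\end{IEEEproof}

\subsection{Decision Control Law and Broadcasting Range}
Communication follows three rules.
\begin{itemize}
\item[(C1)] An agent broadcasts when its mode changes. It also broadcasts when it reaches $\CC_i$ on a leg. It then refreshes its working balls and either stops or begins a new leg.
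\item[(C2)] The range is $2\max_{q\in U_i}\nm{q-p_i}$, computed from refreshed balls.
\item[(C3)] Agent $i$ \emph{tests} agent $k$ by checking whether their dual-guaranteed cells meet. It uses the balls of $k$ and of the listed agents, and either $X_i$ or $\{p_i\}$ for itself. On hearing an unlisted agent that passes, it lists that agent and broadcasts. It deletes only agents that fail.
\end{itemize}

\section{Amended Event-Triggered Broadcasting Algorithm}
The \emph{amended algorithm} has two further rules.
\begin{itemize}
\item[(A1)] An agent whose list changes announces the change at once in a broadcast, and the agent concerned makes the matching change. Every range is enlarged, if necessary, to cover the balls of the agents that the sender lists or has just deleted.
\item[(A2)] A resting agent broadcasts whenever an agent on its list ends a leg.
\end{itemize}
Both rules are event-driven, and a network at rest stays silent.

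An \emph{execution} is a run on $[0,\infty)$ in which $P$ is Lipschitz and the motion control law holds at almost every time. Each instant carries finitely many messages and is followed by an interval with none. Hence every nonempty set of broadcast times has a first element. Values at time $t$ are taken after all messages of that instant.

We allow broadcasts to accumulate from the left and continue the run past such a time, in the spirit of~\cite{zeno}. The balls of the agents involved have then shrunk to points. These agents drop any links that did not settle, and broadcast again. As in~\cite{ATN}, we analyze executions and do not prove that they exist.

Under (A1), lists are mutual and linked agents hold each other's latest message. Indeed, this is true initially and persists at accumulation times. While it is true, the stored balls contain the true positions, so the next message reaches everyone concerned. A new link makes both ends broadcast to each other.

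\begin{lemma}[Neighbor Discovery]\label{lm:link}
In an execution of the amended algorithm, suppose that $k$ broadcasts at time $\tau$. Let $x\in Q^N$ satisfy $x_i=p_i(\tau)$ and $x_j\in X_j(\tau)$ for all $j$. If $i$ and $k$ are neighbors in $x$, then they list each other at time $\tau$.
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{app:link}.
\end{IEEEproof}

In particular, at time $t_i$ agent $i$ lists all its neighbors in $P(t_i)$.

\begin{proposition}[Nested Cells]\label{pr:nest}
In an execution of the amended algorithm, the following hold at every time $t$.
\begin{itemize}
\item[(a)] If $i$ moves, then $L_i(t)\subset V_i(P(a))\subset U_i(t)$ for every $a\in[t_i,t]$.
\item[(b)] If $i$ rests, then $L_i(t)\subset V_i(x)\subset U_i(t)$ for some $x\in Q^N$ with $x_j\in X_j(t)$ for all $j$.
\end{itemize}
\end{proposition}
\begin{IEEEproof}
See Appendix~\ref{app:nest}.
\end{IEEEproof}

\section{Convergence Analysis of the Amended Algorithm}

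\begin{theorem}\label{th:main}
For any density and any execution of the amended algorithm, $\HH(P(t))$ is nonincreasing and every regular limit point of $P(t)$ is centroidal. Hence $P(t)$ converges to the set of centroidal configurations if all its limit points are regular. This is so whenever $\HH(P(t))<\HH^*_{N-1}$ for some $t$.
\end{theorem}

\begin{IEEEproof}
\emph{Step 1: descent.} Let $h(t)=\HH(P(t))$. Fix $t$, write $V_i=V_i(P(t))$, and let sums run over one agent from each occupied position. Then
\[
h(t')\leq\sum_i\int_{V_i}\nm{q-p_i(t')}^2\phi(q)\,dq
\]
for all $t'$, with equality at $t'=t$. For almost every $t$ both sides are differentiable there, so their derivatives agree:
\[
-\dot h(t)=2s\sum_{i\text{ moving}}M_{V_i}\,e_i\cdot(C_{V_i}-p_i).
\]
Each term is nonnegative by Propositions~\ref{pr:angle} and~\ref{pr:nest}(a). Thus $h$ decreases to a limit and $\dot h$ is integrable.

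Let $P^*$ be a regular limit point. On some neighborhood $\Omega$ of $P^*$, positions are distinct and all cell masses are at least some $\mu>0$. By~\eqref{eq:angle}, for almost every $t$ with $P(t)\in\Omega$ and every moving $i$,
\begin{equation}\label{eq:rate}
-\dot h(t)\geq 2s\mu\kappa\,\nm{z-p_i(t)}\quad\text{for all } z\in\CC_i(t).
\end{equation}
Each set $\{|\dot h|>1/n\}$ has finite measure and $P$ is Lipschitz. We can therefore choose $T_n\to\infty$, outside the exceptional null sets, with $P(T_n)\to P^*$ and $\dot h(T_n)\to0$. After passing to a subsequence, each agent has the same mode at all $T_n$, and $P(t)\in\Omega$ on $[T_n-\eta,T_n]$ for a fixed $\eta>0$.

\emph{Step 2: moving agents.} Let $i$ move at the times $T_n$. Taking $z=C_{V_i(P(T_n))}$ in~\eqref{eq:rate} and letting $n\to\infty$ gives $p_i^*=C_{V_i(P^*)}$.

Next let $a=\max\{t_i(T_n),T_n-\eta\}$ and take the past centroid $z=C_{V_i(P(a))}$. For almost every $t\in[a,T_n]$, Proposition~\ref{pr:nest}(a) lets us apply Proposition~\ref{pr:angle} with $V=V_i(P(a))$. This gives $z\in\CC_i(t)$ and
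\[
\frac{d}{dt}\nm{z-p_i}=-s\,\frac{e_i\cdot(z-p_i)}{\nm{z-p_i}}\leq-\kappa s .
\]
Hence $\nm{z-p_i(t)}\geq\kappa s(T_n-t)$, and integrating~\eqref{eq:rate} yields
\[
h(a)-h(T_n)\geq\mu\kappa^2s^2(T_n-a)^2 .
\]
The left side tends to $0$, so $T_n-t_i(T_n)\to0$. Resting agents have radius $0$. Therefore every ball $X_j(T_n)$ shrinks to $p_j^*$.

\emph{Step 3: resting agents.} Let $i$ rest at the times $T_n$. A point $q\in U_i\setminus L_i$ satisfies
\[
\big|\,\nm{q-p_i}-\nm{q-c_j}\,\big|\leq r_j\quad\text{for some } j\neq i.
\]
By Step 2, this fails for large $n$ unless $q$ lies on a bisector of $P^*$. So the mass of $U_i\setminus L_i$ tends to $0$. Proposition~\ref{pr:nest}(b) gives $L_i\subset V_i(x^n)\subset U_i$ with $x^n\to P^*$. Thus $M_{U_i}\geq\mu$ for large $n$, so $\theta\to0$ and the diameter of $\CC_i$ tends to $0$. Since $\CC_i$ contains both $p_i$ and $C_{V_i(x^n)}$, we get $p_i^*=C_{V_i(P^*)}$. Hence $P^*$ is centroidal.

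The second claim follows from compactness of $Q^N$. For the last, an irregular configuration has an agent whose removal leaves the cost unchanged, so its cost is at least $\HH^*_{N-1}$.
\end{IEEEproof}

\begin{remark}
The proof also covers any execution of the unamended algorithm in which lists are mutual, linked agents hear each other, and resting agents list all their neighbors. The proofs of Lemma~\ref{lm:link} and Proposition~\ref{pr:nest}(a) apply unchanged, and (V1) gives part~(b) with $x=P(t)$.
\end{remark}

\section{Counterexample for the Unamended Algorithm}\label{se:example}
Two resting agents can become neighbors without learning it, because a third agent withdraws from between them. The following example exploits this. It is not used in the proof above. As in Algorithm~3 and the text of~\cite{ATN}, an agent broadcasts when it stops, and not continuously while it rests.

\begin{proposition}
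The algorithm of Section~\ref{se:design}, with or without (A1), has an execution with four agents and finitely many messages that halts at a regular, non-centroidal configuration. Its density vanishes outside five discs.
\end{proposition}

\begin{IEEEproof}
Let $Q=[-8,31]\times[-1,7]$ and $s=1$. Let $\phi$ be constant on each of five discs $K_j=\OB(q_j,1/100)$ and zero elsewhere, with these centers and relative masses:
\[
\begin{array}{c|ccccc}
j&1&2&3&4&5\\\hline
q_j&(0,0)&(30,0)&(0,6)&(-7,0)&(-3,0)\\
\text{mass}&1&1&1&1000&10
\end{array}
\]
We check that the algorithm produces, for $0\leq t\leq2$,
\[
p_1=q_1,\ \ p_2=q_2,\ \ p_3=(2-t,6),\ \ p_4=(-5-t,0),
\]
and that all agents rest afterwards. Agents $1$ and $2$ are silent after time $0$.

\emph{Lists.} The pairs $13$, $14$, $34$ and $23$ are neighbors throughout. The first three share the circumcenter of $p_1,p_3,p_4$, and the last shares the midpoint of $p_2,p_3$. Initially there are no other pairs: within $Q$, the bisector of $p_1,p_2$ is strictly closer to $p_3$, and that of $p_2,p_4$ to $p_1$. The ranges of agent $4$ are below $16$, so agent $2$ never hears it. Hence no list changes.

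All working radii are at most $2$. Each agent $i$ stays within distance $2$ of $q_i$, and at distance at least $5$ from the other points among $q_1,\dots,q_4$. So $K_i\subset L_i$, and $U_i$ misses $K_j$ whenever $i$ lists $j$. In particular, every centroid the algorithm computes is defined.

\emph{Agents 2 and 3.} The ball of agent $3$ excludes $K_1,K_4,K_5$ from $U_2$. The ball of agent $1$ excludes $K_5$ from $U_3$. So $\CC_2=\{q_2\}$ and $\CC_3=\{q_3\}$. Agent $2$ rests, and agent $3$ reaches $q_3$ in one leg.

\emph{Agent 4.} The ball of agent $1$ excludes $K_2$ from $U_4$, and it is the only ball whose constraints can cut $K_5$. So $L_4$ and $U_4$ each carry $K_4$ and a part of $K_5$ symmetric about the horizontal axis. Then $\theta<1/100$, $2\rho<40$, and both centroids lie on the axis within $0.04$ of $q_4$. Thus $\CC_4$ is symmetric about the axis and lies within $0.44$ of $q_4$.

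For $t\geq3/2$ the set $L_4$ misses $K_5$, so $q_4=C_{L_4}\in\CC_4$. The agent therefore moves left, and its first leg ends at some $t^*\in(3/2,2]$. For $t^*\leq t\leq 2$,
\[
\nm{q_5-p_4}=2+t>\nm{q_5-p_1}+(t-t^*)+1/2 .
\]
So $U_4$ now misses $K_5$, we have $\CC_4=\{q_4\}$, and the agent stops there at time $2$.

\emph{Agent 1.} For $t\leq3/2$ its balls are centered at $p_3(0)$ and $p_4(0)$. These are closer than $p_1$ to $K_2$ and $K_5$, respectively. So $L_1$ carries only $K_1$, and $C_{L_1}=p_1$.

For $t\geq3/2$ both $K_2$ and $K_5$ are closer to $p_1$ than to $p_3$ or $p_4$. The tightest case is $\nm{q_2-p_3}>30.1$. So $U_1$ carries exactly $K_1,K_2,K_5$, and $C_{U_1}=p_1$ because $1\cdot30-10\cdot3=0$. In both periods Proposition~\ref{pr:angle}, with $V=L_1$ or $V=U_1$, gives $p_1\in\CC_1$. Agent $1$ never moves.

In the final configuration the true cell $V_1$ carries only $K_1$ and $K_5$. Its centroid is $(-30/11,0)\neq p_1$.
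\end{IEEEproof}

At the end $L_1$ contains $K_2$. The step of~\cite{ATN} that fails is thus the inclusion $L_i\subset V_i$, claimed in its Section~V for all times. Under (A2), agent $1$ broadcasts when its neighbors finish their legs, and it discovers agent $2$.

\section{Conclusion and Future Work}
The broadcasting algorithm of~\cite{ATN} can halt at a non-centroidal configuration. With mutual lists and one more trigger, every regular limit point is centroidal, by a single angle inequality. It remains open whether irregular limit points can be excluded without a bound on the cost, and whether (A1) can be dropped.

\appendices

\section{Proof of Proposition~\ref{pr:angle}}\label{app:angle}
\begin{IEEEproof}
Since $\phi$ is integrable and $Q$ is bounded, there is $w>0$ such that every strip of width $w$ has mass at most $\mu/4$. Let $\OB(o,\rho)$ be the smallest ball containing $U$. Suppose $E\subset U$ has mass at least $\mu/2$. At least half of that mass lies at distance $w$ or more from any given tangent line of the ball. Hence $\nm{C_E-o}\leq\rho-w/2$. Taking $E=V$ shows that $\rho\geq w/2$.

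Let $(A,B)$ be $(L,V)$ or $(V,U)$. If $B\setminus A$ has no mass, then $C_B=C_A$. Otherwise
\[
C_B-C_A=(1-M_A/M_B)\,(C_{B\setminus A}-C_A).
\]
The scalar factor is at most $\theta$, and one of $A$ and $B\setminus A$ has mass at least $\mu/2$. In either case $\nm{C_B-C_A}\leq\theta(2\rho-w/2)$. Therefore
\[
\OB(C_V,\theta w/2)\subset\CC .
\]

Let $d$ be the distance from $p$ to $\CC$. By convexity, $e\cdot(y-p)\geq d$ for all $y\in\CC$. Choosing $y=C_V-(\theta w/2)e$ gives
\[
e\cdot(C_V-p)\geq d+\theta w/2 .
\]
Every $z\in\CC$ satisfies $\nm{z-p}\leq d+4\rho\theta$. So~\eqref{eq:angle} holds with $\kappa=\min\{1,\,w/(8\operatorname{diam}Q)\}$.
\end{IEEEproof}

\section{Proof of Lemma~\ref{lm:link}}\label{app:link}
\begin{IEEEproof}
We have $x_k=p_k(\tau)$. Balls only shrink during an instant, so every region that $i$ or $k$ uses for an agent $j$ at time $\tau$ contains $x_j$. A point $q\in V_i(x)\cap V_k(x)$ therefore lies in both dual-guaranteed cells, whichever of the two agents computes them. So each passes the other's test, and neither deletes the other. Also $q\in U_k$ and $\nm{p_i-p_k}\leq2\nm{q-p_k}$, so $i$ hears $k$ by (C2). By (C3) agent $i$ lists $k$, and lists are mutual.
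\end{IEEEproof}

\section{Proof of Proposition~\ref{pr:nest}}\label{app:nest}
\begin{IEEEproof}
Let $y=P(t_i)$. By Lemma~\ref{lm:link}, at time $t_i$ agent $i$ lists all its neighbors in $y$.

(a) Let $\sigma=s(t-t_i)$. The working ball of a listed agent $j$ contains $\OB(y_j,\sigma)$. For all $q$ and $j$, the two numbers
\[
\nm{q-p_i(a)}-\nm{q-p_j(a)},\qquad \nm{q-p_i(t)}-\nm{q-y_j}
\]
differ by at most $s(t-a)+s(a-t_i)=\sigma$. If $q\in V_i(P(a))$, the first is at most $0$. The second is then at most $\sigma$, so $q\in U_i(t)$.

If $q\in L_i(t)$, then for every neighbor $j$ of $i$ in $y$,
\[
\nm{q-y_i}\leq\nm{q-p_i(t)}+\sigma\leq\nm{q-y_j}.
\]
By (V1), $q\in V_i(y)$. By (V2), the right inequality extends to all $j\neq i$. So the second number is at most $-\sigma$, the first is at most $0$, and $q\in V_i(P(a))$.

(b) For $\tau\in[t_i,t]$ set
\[
x_j(\tau)=p_j\big(\max\{t_i,t_j(\tau)\}\big)\in X_j(\tau).
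\]
Agent $i$ is silent on $(t_i,t]$. By (A1) its list is constant there, and by (A2) no listed agent ends a leg there. A listed agent that broadcasts in this period has therefore rested since $t_i$. Hence $x_j(\tau)=y_j$ for all listed $j$. With (V1) this gives $L_i(t)\subset V_i(y)$. Also $V_i(x(t))\subset U_i(t)$. It remains to show that $V_i(y)\subset V_i(x(t))$.

Say that a position \emph{intrudes} if it is strictly closer than $p_i$ to some point of $V_i(y)$. No $y_j$ intrudes. So if the inclusion fails, there is a first time $\tau\in(t_i,t]$ at which some agent broadcasts from an intruding position. By (V1), some neighbor $k$ of $i$ in $x(\tau)$ has an intruding position $x_k(\tau)$. By the choice of $\tau$, agent $k$ broadcasts at $\tau$. Lemma~\ref{lm:link} shows that $i$ lists $k$. But then $x_k(\tau)=y_k$, which does not intrude, a contradiction.
\end{IEEEproof}

\end{document}
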